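\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\Bk}{{\bm k}}
\newcommand{\Bc}{{\bm c}}

\title{A Short Proof of the General Frequency Principle\\ for Linear Approximation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the frequency principle of Wang and Gu for gradient descent in a finite linear approximation class. We work with the coefficient vector in place of the Fourier residual. The decay of the relative learner amplitude at high frequencies then follows from one application of the Cauchy--Schwarz inequality, with no analysis of the interaction between frequencies. The fixed-time bound loses one term and one hypothesis, and the time-uniform bound keeps its constants. The same coefficient formula also leads to a shorter proof of the comparison theorem for learning times, with all three criteria unchanged.
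\end{abstract}

\section{Introduction}\label{sec:introduction}
Models trained by gradient descent tend to capture the slowly varying part of a target before its oscillatory part. This tendency is called the frequency principle, or spectral bias \cite{xu2020,rahaman2019}. For a model with fixed basis functions it has two possible causes: the basis may represent high frequencies poorly, or training may approach them slowly.

One line of work derives the effect from Fourier decay. Rahaman et al.~\cite{rahaman2019} and Giryes~\cite{giryes2020} obtained decay rates for the spectrum of networks with bounded weights. Ramasinghe et al.~\cite{ramasinghe2022} showed qualitatively that the time derivative of the spectrum of a differentiable model vanishes at high frequencies.

Another line of work uses the Gram spectrum. Gradient descent on the coefficients of a linear model is the Landweber iteration, whose explicit solution is classical \cite{landweber1951,engl1996}. Hong et al.~\cite{hong2022} and Dolean~\cite{dolean2026} applied it to the spectral bias of shallow networks with frozen inner weights. Wang and Gu~\cite{wang2026} combined the two lines into a frequency principle for arbitrary finite bases. They transfer the iteration to an operator on the space of Fourier sequences and split its action at each frequency into a damping term and a mixing term. We know of no other proof of their results.

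In this paper, we reprove that principle in its original setting. Let $\Omega=[a,b]^d$, let $f\in L^2(\Omega)$ be a complex-valued target, and fix linearly independent functions $\phi_1,\ldots,\phi_n\in L^2(\Omega)$. The learner is
\begin{equation}\label{eq:learner}
h_{\Bc}=\sum_{s=1}^n c_s\phi_s,\qquad \Bc\in\C^n.
\end{equation}

The principle has two parts, and we prove both at full strength. First, Theorem~\ref{thm:movement} contains the high-frequency theorem \cite[Theorem~3.1]{wang2026} and its uniform version \cite[Corollary~3.2]{wang2026}. The key observation is that the coefficients in \eqref{eq:learner} do not depend on the frequency. The learner therefore inherits the Fourier decay of the basis, and training enters only through the number $\norm{\Bc}$. This is the bounded-weight idea of \cite{rahaman2019,giryes2020} applied to a linear class, and it makes the Fourier dynamics unnecessary.

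Second, Theorem~\ref{thm:order} is the learning-order theorem \cite[Theorem~4.2]{wang2026}, and its proof includes the learning-time bounds on which that theorem rests. Here the scalar estimates are essentially those of Wang and Gu. We shorten the route to them, read all four bounds from the two iterations around the stopping time, and obtain both spectral criteria from one chain of inequalities. No result of \cite{wang2026} is used in either proof. Table~\ref{tab:comparison} lists what each argument requires.

\begin{table}[!htbp]
\centering
\caption{Comparison of the proofs. Result numbers refer to \cite{wang2026}.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.17\textwidth}p{.46\textwidth}p{.30\textwidth}@{}}
\hline
Result & Wang and Gu & This work\tabularnewline
\hline
\raggedright Fixed-time bound (Theorem 3.1) &
\raggedright Operator and residual iteration on Fourier sequences (2.1, 2.2); damping and mixing decomposition; norm of the mixing functional; discrete Duhamel formula &
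\raggedright Cauchy--Schwarz inequality in \eqref{eq:learner}\tabularnewline[4pt]
\raggedright Uniform bound (Corollary 3.2) &
\raggedright Eigenfunctions of that operator; range and null space projections (2.3); capacity bound (2.5); spectral error formula (2.6) &
\raggedright The same inequality and a bound on the coefficient norm\tabularnewline[4pt]
\raggedright Learning order (Theorem 4.2) &
\raggedright Results 2.1--2.3 and 2.6; learning-time bounds (4.1); a separate computation for each spectral criterion &
\raggedright Coefficient formula; errors at the stopping time and one step earlier; one computation\tabularnewline
\hline
\end{tabular}
\end{table}

Section~\ref{sec:preliminaries} fixes the notation and solves the coefficient iteration. Section~\ref{sec:movement} proves the high-frequency bounds, and Section~\ref{sec:order} proves the learning order. Section~\ref{sec:conclusion} gives closing remarks.

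\section{Notation and preliminaries}\label{sec:preliminaries}

\subsection{Fourier coefficients and the Gram matrix}
The inner product of $L^2(\Omega)$ is linear in its first argument. The symbol $\norm{\cdot}$ denotes the $L^2$ norm of a function or the Euclidean norm of a vector. For a fixed $\vartheta\in\R^d$, the frequency lattice, the Fourier modes, and the Fourier coefficients of $u\in L^2(\Omega)$ are
\[
\Lambda=\frac{2\pi}{b-a}(\mathbb Z^d+\vartheta),\qquad
\chi_\Bk(\bm x)=\abs{\Omega}^{-1/2}\ee^{\ii\Bk\cdot\bm x},\qquad
u_\Bk=\ip{u}{\chi_\Bk},\qquad \Bk\in\Lambda.
\]
Let $P_V$ be the orthogonal projection onto $V=\operatorname{span}\{\phi_1,\ldots,\phi_n\}$. The Gram matrix $G_{rs}=\ip{\phi_s}{\phi_r}$ satisfies
\begin{equation}\label{eq:gram}
\ip{h_{\Bc}}{h_{\bm w}}=\bm w^*G\Bc,\qquad \Bc,\bm w\in\C^n.
\end{equation}
It is therefore Hermitian and positive definite, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$.

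\subsection{Coefficient iteration}
Throughout, training starts from $\Bc^{(0)}=0$, and $h^{(t)}=h_{\Bc^{(t)}}$. Gradient descent on $J(\Bc)=\frac12\norm{h_\Bc-f}^2$ with step size $\eta>0$ is
\[
c_s^{(t+1)}=c_s^{(t)}-\eta\ip{h^{(t)}-f}{\phi_s},\qquad t\in\N_0=\{0,1,\ldots\}.
\]
Define $\Bc^\dagger$ by $h_{\Bc^\dagger}=P_Vf$. Replacing $f$ by $P_Vf$ does not change the inner product above, so $\Bc^{(t+1)}=\Bc^{(t)}-\eta G(\Bc^{(t)}-\Bc^\dagger)$. Induction gives the classical Landweber formula
\begin{equation}\label{eq:landweber}
\Bc^{(t)}=\bigl[I-(I-\eta G)^t\bigr]\Bc^\dagger .
\end{equation}

\section{High-frequency relative movement}\label{sec:movement}
Let $\mathcal A\subset\{\Bk\in\Lambda:\norm{\Bk}\ge1\}$ be an unbounded set of frequencies. Where $f_\Bk\ne0$, the relative movement of the learner is $\Gamma_t(\Bk)=\abs{h^{(t)}_\Bk}/\abs{f_\Bk}$.

\begin{theorem}\label{thm:movement}
Let $\nu\in\N_0$, $0<\alpha<\nu+1$, and $B_\phi,c_f>0$. Suppose that
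\begin{equation}\label{eq:decay}
\abs{(\phi_s)_\Bk}\le B_\phi\norm{\Bk}^{-(\nu+1)},\qquad
\abs{f_\Bk}\ge c_f\norm{\Bk}^{-\alpha},\qquad 1\le s\le n,\quad \Bk\in\mathcal A.
\end{equation}
\begin{enumerate}
\item[(a)] For every $\eta>0$ and every $t\in\N_0$,
\begin{equation}\label{eq:fixed}
\Gamma_t(\Bk)\le\frac{\sqrt n\,B_\phi\norm{\Bc^{(t)}}}{c_f}\,\norm{\Bk}^{\alpha-(\nu+1)},\qquad \Bk\in\mathcal A.
\end{equation}
\item[(b)] For $0<\eta<2/\lambda_1$,
\begin{equation}\label{eq:uniform}
\sup_{t\in\N_0}\Gamma_t(\Bk)\le\frac{2\norm{P_Vf}B_\phi}{c_f}\sqrt{\frac n{\lambda_n}}\,\norm{\Bk}^{\alpha-(\nu+1)},\qquad \Bk\in\mathcal A.
\end{equation}
For $0<\eta\le1/\lambda_1$, the same bound holds without the factor $2$.
\end{enumerate}
In particular, both left-hand sides tend to zero as $\norm{\Bk}\to\infty$ in $\mathcal A$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:learner} and the Cauchy--Schwarz inequality,
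\[
\abs{h^{(t)}_\Bk}=\Bigl|\sum_{s=1}^n c^{(t)}_s(\phi_s)_\Bk\Bigr|\le\norm{\Bc^{(t)}}\,\sqrt n\,B_\phi\norm{\Bk}^{-(\nu+1)}.
\]
Divide by $\abs{f_\Bk}\ge c_f\norm{\Bk}^{-\alpha}$.

(b) The Hermitian matrix in \eqref{eq:landweber} has eigenvalues $1-(1-\eta\lambda_j)^t$. They lie in $[0,2]$, and in $[0,1]$ if $\eta\le1/\lambda_1$. Hence $\norm{\Bc^{(t)}}$ is at most $2\norm{\Bc^\dagger}$ or $\norm{\Bc^\dagger}$, respectively. By \eqref{eq:gram}, $\norm{\Bc^\dagger}\le\norm{P_Vf}/\sqrt{\lambda_n}$. Substitute these bounds into \eqref{eq:fixed}.
\end{proof}

Part (b) is exactly \cite[Corollary~3.2]{wang2026}. Theorem~3.1 of \cite{wang2026} assumes \eqref{eq:decay} and also $\abs{f_\Bk}\le C_f\norm{\Bk}^{-\alpha}$. For each $\eta>0$ and $t\ge1$, it asserts that
\[
\Gamma_t(\Bk)\le C_{1,t}\norm{\Bk}^{-2(\nu+1)}+C_{2,t}\norm{\Bk}^{\alpha-(\nu+1)},\qquad \Bk\in\mathcal A,
\]
with positive constants independent of $\Bk$. Since $\Bc^{(t)}$ is a vector in $\C^n$ that does not depend on $\Bk$, part (a) implies this assertion. Neither the first term nor the upper bound on $\abs{f_\Bk}$ is needed.

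Part (a) also recovers the explicit constant found in the original proof. By \eqref{eq:gram}, step $q$ has length $\eta\norm{G(\Bc^{(q)}-\Bc^\dagger)}\le\eta\sqrt{\lambda_1}\norm{h^{(q)}-f}$. Thus
\[
\norm{\Bc^{(t)}}\le\eta t\sqrt{\lambda_1}\max_{0\le q<t}\norm{h^{(q)}-f}.
\]
With this estimate, \eqref{eq:fixed} gives the value of $C_{2,t}$ in \cite{wang2026} without its factor $(1+\eta nB_\phi^2)^{t-1}$.

The proof of (a) does not use the update rule, so \eqref{eq:uniform} extends to other training methods. If $J(\Bc)\le J(0)$, then $\norm{h_\Bc-P_Vf}\le\norm{P_Vf}$ by the Pythagorean theorem, and hence $\sqrt{\lambda_n}\norm{\Bc}\le\norm{h_\Bc}\le2\norm{P_Vf}$. Therefore \eqref{eq:uniform}, with the factor $2$, holds for every method whose loss never exceeds $J(0)$.

\section{Learning times and their order}\label{sec:order}
We now compare separate training runs with single-frequency targets. In this section, $0<\eta\le1/\lambda_1$, $0<\eps<1$, and $0\le c<1$ are fixed.

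\subsection{Relative error of a single mode}
Let $\bm v_1,\ldots,\bm v_n$ be orthonormal vectors with $G\bm v_j=\lambda_j\bm v_j$. By \eqref{eq:gram}, the functions $q_j=\lambda_j^{-1/2}h_{\bm v_j}$ form an orthonormal basis of $V$. Hence $\Bc^\dagger=\sum_j\lambda_j^{-1/2}\ip{f}{q_j}\bm v_j$, and \eqref{eq:landweber} becomes
\begin{equation}\label{eq:expansion}
P_Vf-h^{(t)}=\sum_{j=1}^n(1-\eta\lambda_j)^t\ip{f}{q_j}q_j .
\end{equation}
In particular, $h^{(t)}\to P_Vf$.

Take $f=\chi_\Bk$, and assume that $\ell_\Bk=\norm{P_V\chi_\Bk}^2$ is positive. The weights $\varpi_j(\Bk)=\abs{(q_j)_\Bk}^2/\ell_\Bk$ sum to one and form the local spectral measure of \cite{wang2026}. To abbreviate weighted sums, let $X_\Bk=\lambda_j$, where the index $j$ is drawn with probability $\varpi_j(\Bk)$. Taking the $\Bk$-th coefficient in \eqref{eq:expansion} gives the error relative to the attainable limit,
\begin{equation}\label{eq:rho}
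\rho_\Bk(t):=\frac{(P_Vf-h^{(t)})_\Bk}{(P_Vf-h^{(0)})_\Bk}=\E\bigl[(1-\eta X_\Bk)^t\bigr].
\end{equation}
The learning time and the two spectral means are
\[
T_\eps(\Bk)=\min\{t\in\N_0:\rho_\Bk(t)\le\eps\},\qquad
\bar\lambda_\Bk=\E[X_\Bk],\qquad \lambda^H_\Bk=1/\E[X_\Bk^{-1}].
\]
Since $\rho_\Bk(0)=1$ and $\rho_\Bk(t)\to0$, we have $1\le T_\eps(\Bk)<\infty$.

\subsection{Comparison of two modes}
We recall the comparison quantities of \cite{wang2026}, writing $X=X_\Bk$ and letting $\mu$ range over $(0,\lambda_1]$. The number $L_\eps(\Bk)$ is the supremum of
\begin{equation}\label{eq:L}
\frac{\log(1/\eps)}{-\log(1-\eta\bar\lambda_\Bk)}
\qquad\text{and}\qquad
\frac{\log\bigl(\PP(X\le\mu)/\eps\bigr)}{-\log(1-\eta\mu)},
\end{equation}
where the second expression requires $\PP(X\le\mu)>\eps$. A quotient with denominator $-\log0$ is read as zero. The number $U_\eps(\Bk)$ is the infimum of
\begin{equation}\label{eq:U}
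1+\frac{\log\bigl(1/((1-c)\eps)\bigr)}{\eta\mu}
\qquad\text{and}\qquad
1+\frac{\E[X^{-1}\mathbf 1_{X\ge\mu}]}{\ee\,\eta\,\bigl(\eps-\PP(X<\mu)\bigr)},
\end{equation}
where the first expression requires $\PP(X<\mu)\le c\eps$ and the second requires $\PP(X<\mu)<\eps$.

\begin{theorem}\label{thm:order}
Let $\Bk,\Bk'\in\Lambda$ satisfy $\ell_\Bk,\ell_{\Bk'}>0$.
\begin{enumerate}
\item[(a)] We have $L_\eps\le T_\eps\le U_\eps$ at both frequencies. Thus $U_\eps(\Bk)<L_\eps(\Bk')$ implies $T_\eps(\Bk)<T_\eps(\Bk')$.
\item[(b)] The inequality $U_\eps(\Bk)<L_\eps(\Bk')$ holds if, for some $0<\mu'<\mu\le\lambda_1$ and $\eps<p\le1$,
\[
\PP(X_\Bk<\mu)\le c\eps,\quad \PP(X_{\Bk'}\le\mu')\ge p,\quad
\frac{\mu'}{\mu}<\frac{\log(p/\eps)}{\log(p/\eps)+\log\bigl(1/((1-c)\eps)\bigr)+1}.
\]
\item[(c)] The inequality $U_\eps(\Bk)<L_\eps(\Bk')$ also holds if
\[
\frac{\bar\lambda_{\Bk'}}{\lambda^H_\Bk}<\frac{\ee\eps\log(1/\eps)}{1+\ee\eps\,(1+\log(1/\eps))}.
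\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) It suffices to treat $\Bk$. Write $T=T_\eps(\Bk)$ and $\tau=\eta(T-1)\ge0$. By \eqref{eq:rho}, the minimality of $T$, and $0\le1-\eta X\le\ee^{-\eta X}$,
\begin{equation}\label{eq:stopping}
\E\bigl[(1-\eta X)^T\bigr]\le\eps<\E\bigl[\ee^{-\tau X}\bigr].
\end{equation}
The left side is at least $(1-\eta\bar\lambda_\Bk)^T$ by Jensen's inequality, and at least $\PP(X\le\mu)(1-\eta\mu)^T$ by restriction to $X\le\mu$. Taking logarithms gives $L_\eps(\Bk)\le T$; there is nothing to prove for a quotient that is read as zero.

The right inequality in \eqref{eq:stopping} gives $\eps-\PP(X<\mu)<\E[\ee^{-\tau X}\mathbf 1_{X\ge\mu}]$. On $X\ge\mu$ we have $\ee^{-\tau X}\le\ee^{-\tau\mu}$, and $z\ee^{-z}\le1/\ee$ gives $\tau\ee^{-\tau X}\le1/(\ee X)$. Hence
\[
\eps-\PP(X<\mu)\le\ee^{-\tau\mu},\qquad
\tau\bigl(\eps-\PP(X<\mu)\bigr)\le\ee^{-1}\E[X^{-1}\mathbf 1_{X\ge\mu}].
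\]
Solving for $T=1+\tau/\eta$ under the respective conditions in \eqref{eq:U} gives $T\le U_\eps(\Bk)$.

(b), (c) Choose four positive numbers as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|cc}
 & A & y & B & y'\\ \hline
\text{(b)} & \log\bigl(1/((1-c)\eps)\bigr) & \eta\mu & \log(p/\eps) & \eta\mu'\\
\text{(c)} & 1/(\ee\eps) & \eta\lambda^H_\Bk & \log(1/\eps) & \eta\bar\lambda_{\Bk'}
\end{array}
\]
In both cases the ratio condition reads $y'/y<B/(A+B+1)$, and $0<y'<y\le1$. Using also $-\log(1-y')\le y'/(1-y')$, we obtain
\[
U_\eps(\Bk)\le1+\frac Ay\le\frac{A+B+1}{y}-B<\frac B{y'}-B\le\frac{B}{-\log(1-y')}\le L_\eps(\Bk').
\]
The two outer inequalities come from the definitions \eqref{eq:U} and \eqref{eq:L}. For (c), take $\mu=\lambda_n$ in the second expression of \eqref{eq:U}.
\end{proof}

In the last chain, the pair $(A,y)$ concerns only $\Bk$, and the pair $(B,y')$ concerns only $\Bk'$. The two pairs may therefore be taken from different rows. This gives two further ordering criteria, each comparing a spectral cutoff for one mode with a spectral mean of the other.

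\section{Conclusion}\label{sec:conclusion}
We have proved the high-frequency bounds and the learning-order theorem of \cite{wang2026} directly from the coefficient vector. The high-frequency bounds express the fact that a bounded combination of finitely many functions keeps their common Fourier decay. Gradient descent is needed only to bound the coefficients. The learning order does depend on the iteration, and it follows from the two inequalities in \eqref{eq:stopping}.

Wang and Gu also give an extension to two components trained in one run \cite[Theorem~4.5]{wang2026}, which we have not revisited. It uses the training dynamics only through \eqref{eq:expansion}, so it too can be derived without the operator on Fourier sequences.

\end{document}
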